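# Generalized Margin Maximizers That Never Lose to the Max-Margin Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized margin maximizer (GMM) separates the data while minimizing a norm chosen to reflect the structure of the underlying parameter. In the work of Salehi, Abbasi and Hassibi, such norms beat the max-margin classifier on some parameters and lose to it on others. We show that the losses can be removed. Consider Gaussian features in the proportional regime and any list of $e^{o(p)}$ norms on $\mathbb R^p$. We construct one norm whose GMM is asymptotically no worse than the max-margin classifier for **every** parameter vector, and is better by $c_0\varepsilon^4$ wherever a norm on the list is better by $\varepsilon$. The new norm does not depend on the data, the sample size or the noise, and no symmetry is assumed. Two lower bounds complement the construction. First, no norm improves on the max-margin classifier unless a noisy copy of the parameter is far from Gaussian in Wasserstein distance. Second, there are models in which every norm that never loses must give up nearly all of the available gain.

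## 1 Introduction

On separable data many linear classifiers have zero training error, and the geometry of the learning algorithm decides which one is returned. The Euclidean norm gives the max-margin classifier. Salehi, Abbasi and Hassibi [12] replaced it by a potential that encourages structure and analyzed the resulting GMM.

Their simulations display a trade-off. The $\ell_1$ norm is best for sparse parameters up to a certain overparameterization ratio. The $\ell_\infty$ norm is best for binary parameters when the ratio is below one, and is then overtaken by $\ell_2$. Both lose to $\ell_2$ on Gaussian parameters. Thus choosing a potential appears to be a bet on the parameter.

We show that a single norm, fixed in advance, can win wherever any of these norms wins and lose nowhere. In particular, the max-margin classifier is asymptotically inadmissible among GMMs.

### 1.1 Prior work

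The limiting error of the max-margin classifier was found in [5, 9]. Rates for $\ell_q$ margins with sparse parameters appear in [6, 14], and benign overfitting for general norms is studied in [1]. In regression, the best convex potential for a *given* prior is studied in [4, 17], and [2] shows that SLOPE can improve on the Lasso when its weights depend on the prior.

A fixed penalty can also adapt. SLOPE adapts to unknown sparsity [15], although with bounded weights it loses to ridge regression under large noise [18]. The closest work is that of Celentano [3]. He shows that permutation-invariant convex penalties implement adaptive procedures in regression, and leaves their design open. To our knowledge, no margin maximizer was previously known to dominate the max-margin classifier.

Our notion of domination is Stein's [13]. The aim of exploiting many guesses at no risk goes back to George [7], in the Gaussian sequence model. There the estimator may be any function of the data. Here only the norm may be chosen.

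### 1.2 Summary of contributions

The main idea is a closure property of the dual unit ball. Suppose that it lies in the Euclidean ball of Gaussian radius and is preserved when its points are mixed with fresh Gaussian noise. We show that the GMM is then never worse than the max-margin classifier.

Every Lipschitz test of Gaussianity yields such a ball, and the GMM gains whenever the test detects a noisy copy of the parameter (Theorem 2). Conversely, every norm that gains yields such a test (Theorem 3). Together these give our main result (Theorem 1). Theorem 4 shows that the whole gain cannot always be kept.

Section 2 sets up the problem, Section 3 states the results, and Section 4 applies them to specific structures. The longer proofs, which use the convex Gaussian min-max theorem (CGMT) [8, 16], are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

For $u,v\in\mathbb R^p$ put $\langle u,v\rangle=u^Tv/p$ and $\|u\|=\langle u,u\rangle^{1/2}$. Distances, unit vectors and Lipschitz constants refer to this normalized norm.

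The vectors $h,h'$ are independent and $\mathcal N(0,I_p)$. We repeatedly use Gaussian concentration: a 1-Lipschitz function of $h$ is sub-Gaussian with variance parameter $1/p$. For $0\le s\le\pi/2$, the Ornstein–Uhlenbeck operator is
$$O_sg(u)=\mathbb E\,g(u\cos s+h\sin s).$$
Limits of random quantities are in probability. The positive constants $c_0,C$ depend only on the model parameters $(\delta,\kappa,\rho)$ below, and may change between occurrences.

### 2.2 Mathematical setup

We use the model of [12]. The parameter is $w^\star=\kappa\theta$, where $\|\theta\|=1$ and $\kappa>0$. The $n$ samples are independent, with $x_i\sim\mathcal N(0,I_p/p)$, $y_i\in\{\pm1\}$ and $\mathbb P(y_i=1\mid x_i)=\rho(x_i^Tw^\star)$. The link $\rho$ is non-decreasing and non-constant. For a norm $\psi$, the GMM is any solution $\hat w$ of
$$\min_w\ \psi(w)\quad\text{s.t.}\quad y_ix_i^Tw\ge1,\quad 1\le i\le n.$$
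Its generalization error is $GE_\psi=\angle(\hat w,\theta)/\pi$.

Let $\xi=y_1x_1^T\theta$, so that $|\xi|$ is half-normal and $\mathbb E\xi>0$. With an independent $G\sim\mathcal N(0,1)$, define
$$c(t,\alpha,\sigma)=\mathbb E(t-\alpha\xi-\sigma G)_+^2,\qquad f=\sqrt{c/\delta}.$$
Throughout, $p/n\to\delta>\delta^*=\inf_{\alpha\ge0,\sigma>0}c(1,\alpha,\sigma)/\sigma^2$. The data are then separable with high probability [12, Theorem 1].

Write the point of the convex set $\{(\alpha,\sigma):f(1,\alpha,\sigma)\le\sigma\}$ nearest to the origin as $(\alpha_2,\sigma_2)/t_2$, where $(\alpha_2,\sigma_2)=(\cos\vartheta_2,\sin\vartheta_2)$. The max-margin error converges to
$$e_2=\vartheta_2/\pi$$
(see [5, 9] and the end of Appendix C). The noisy copy of the parameter that governs our results is
$$u_\theta=\alpha_2\theta+\sigma_2h.$$

**Definition 1.** A sequence of norms $\psi=\psi_p$ is *safe* if $GE_\psi\le e_2+o_P(1)$ uniformly over all unit vectors $\theta$.

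> For which parameters can a safe norm beat the max-margin classifier?

## 3 Main Results

### 3.1 One safe norm for a list of norms

**Theorem 1.** Let $N_1,\dots,N_M$ be arbitrary norms on $\mathbb R^p$, with $\log M=o(p)$. There is a norm $\psi$, depending only on this list, such that for every $\kappa$, $\rho$ and $\delta>\delta^*$,
$$GE_\psi\le e_2-c_0\,(e_2-GE_{N_j})_+^4+o_P(1),$$
uniformly over unit vectors $\theta$ and indices $j$. In particular, $\psi$ is safe.

**Remark 1.** One could also choose among the $N_j$ using held-out data. Theorem 1 concerns one convex program whose geometry, like the implicit bias of an algorithm, is fixed before the data are seen. Theorem 4 shows that the two settings differ.

### 3.2 Safe norms from tests of Gaussianity

**Definition 2.** A *test* is a sequence of even, 1-Lipschitz functions $T:\mathbb R^p\to[0,\infty)$ with $\mathbb ET(h)\to0$.

Given a test, define
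$$\mathcal A=\{u:\|u\|\le1,\ T(u)\le\mathbb ET(h)+p^{-1/4}\},\qquad \varphi=\operatorname{dist}(\cdot,\operatorname{conv}\mathcal A),$$
$$K=\Big\{u:\max_{0\le s\le\pi/2}O_s\varphi(u)\le\mathbb E\varphi(h)+p^{-1/8}\Big\},\qquad \psi_T(w)=\max_{u\in K}\langle u,w\rangle.\tag{1}$$

**Theorem 2.** For large $p$, $\psi_T$ is a norm, and uniformly over unit vectors $\theta$,
$$GE_{\psi_T}\le e_2-c_0\big(\mathbb ET(u_\theta)\big)^2+o_P(1).$$

### 3.3 A lower bound for every norm

For a norm $N$, let $d_\tau$ be the distance to $\{N\le\tau\}$, and put
$$T_N(u)=\sup_{\tau\ge0,\ 0\le s\le\pi/2}\big|O_sd_\tau(u)-\mathbb Ed_\tau(h)\big|.$$
This function is even and 1-Lipschitz.

**Theorem 3.** Uniformly over norms $N$ and unit vectors $\theta$, we have $\mathbb ET_N(h)\to0$ and
$$GE_N\ge e_2-C\sqrt{\mathbb ET_N(u_\theta)}-o_P(1).$$

*Proof of Theorem 1.* Let $T=\max_jT_{N_j}$. By Theorem 3 and concentration, $\mathbb ET(h)\le o(1)+\sqrt{2\log M/p}$, so $T$ is a test. Theorem 3 also gives $(e_2-GE_{N_j})_+^4\le C(\mathbb ET(u_\theta))^2+o_P(1)$. Apply Theorem 2. ∎

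The two bounds identify the priors on which the max-margin classifier can be improved.

**Corollary 1.** Let $\theta$ have any prior on the unit sphere. Let $W_p$ be the 1-Wasserstein distance between the laws of $h$ and $\pm u_\theta$, where the sign is independent and uniform. Every sequence of norms satisfies
$$\mathbb E\,GE_N\ge e_2-C\sqrt{W_p}-o(1),$$
and some safe sequence satisfies
$$\mathbb E\,GE_\psi\le e_2-c_0W_p^2+o(1).$$

*Proof.* Averaged over the prior, $\mathbb ET_N(u_\theta)\le W_p+o(1)$. Theorem 3 and Jensen's inequality give the first claim. By Kantorovich duality and symmetrization, some even 1-Lipschitz $g$ has $\mathbb Eg(u_\theta)-\mathbb Eg(h)=W_p$. Apply Theorem 2 to $T=|g-\mathbb Eg(h)|$ and use Jensen's inequality again. ∎

### 3.4 The price of safety

**Theorem 4.** Let $\rho$ be the logistic link, let $p$ be even, and let $\theta$ be uniform among the unit vectors supported on the first $p/2$ coordinates. For every $\varepsilon>0$ there are $\kappa$, $\delta$ and $\Gamma>0$ such that a weighted Euclidean norm has $GE_N\to e_2-\Gamma$, whereas every safe norm has
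$$GE_\psi\ge e_2-\varepsilon\Gamma-o_P(1).$$

## 4 Safe GMM for Various Structures

### 4.1 Sparse and binary parameters

Take $T(u)=\big|\frac1p\sum_j|u_j|-\sqrt{2/\pi}\big|$. Let $\theta$ be a normalized vector of i.i.d. copies of $W$, where $\mathbb EW^2=1$. Then
$$\mathbb E_hT(u_\theta)\to\Big|\,\mathbb E|\alpha_2W+\sigma_2G|-\sqrt{2/\pi}\,\Big|.$$

For the sparse prior of [12], $\alpha_2W+\sigma_2G$ is a nontrivial Gaussian scale mixture of variance one. Its first absolute moment is below $\sqrt{2/\pi}$ by Jensen's inequality. For binary $W$ the moment is above $\sqrt{2/\pi}$, because $x\mapsto\mathbb E|\sqrt x+\sigma_2G|$ is strictly concave.

So one safe norm strictly beats the max-margin classifier on both priors, at every $\delta>\delta^*$. This includes binary parameters with $\delta>1$, where the max-margin classifier was the best of the three in [12].

### 4.2 Low-rank and other low-complexity parameters

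Let $\mathcal S$ be any set of unit vectors, with width $\omega=\mathbb E\sup_{v\in\mathcal S}|\langle h,v\rangle|$. The test $T(u)=(\sup_{v\in\mathcal S}|\langle u,v\rangle|-\omega)_+$ gives a safe norm with
$$GE_{\psi_T}\le e_2-c_0(\alpha_2-\omega)_+^2+o_P(1)\qquad\text{for all }\theta\in\mathcal S.$$
For $\sqrt p\times\sqrt p$ matrices of rank at most $\beta\sqrt p$, we have $\omega\le2\sqrt\beta$. The width of a union of $e^{o(p)}$ sets exceeds the largest of their widths by $o(1)$. One safe norm therefore handles sufficiently sparse, block-sparse and low-rank parameters in $e^{o(p)}$ different bases at once.

## 5 Conclusion and Future Directions

Wherever a norm improves on the max-margin classifier, a safe norm does too, though possibly by much less. We do not know the best exponent in Theorem 1. We also make no claim that the norm (1) can be evaluated efficiently. Tractable versions of it, and extensions to correlated features, are natural next questions.

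## References

1. D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.
2. Z. Bu, J. Klusowski, C. Rush, W. Su. Characterizing the SLOPE trade-off. arXiv:2105.13302.
3. M. Celentano. Approximate separability of symmetrically penalized least squares in high dimensions. arXiv:1906.10319.
4. M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603.
5. Z. Deng, A. Kammoun, C. Thrampoulidis. A model of double descent for high-dimensional binary linear classification. 2019.
6. K. Donhauser, N. Ruggeri, S. Stojanovic, F. Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. arXiv:2203.03597.
7. E. George. Minimax multiple shrinkage estimation. *Ann. Statist.*, 1986.
8. Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
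9. A. Montanari, F. Ruan, Y. Sohn, J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544.
10. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
11. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
12. F. Salehi, E. Abbasi, B. Hassibi. The performance analysis of generalized margin maximizer (GMM) on separable data. ICML, 2020.
13. C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Third Berkeley Symposium*, 1956.
14. S. Stojanovic, K. Donhauser, F. Yang. Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.
15. W. Su, E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. arXiv:1503.08393.
16. C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.
17. K. N. Varma, B. Hassibi. Optimal implicit bias in linear regression. arXiv:2506.17187.
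18. S. Wang, H. Weng, A. Maleki. Does SLOPE outperform bridge regression? arXiv:1909.09345.

# Appendix

## A The Auxiliary Optimization

The auxiliary problem is the one in [12]. Since our norms and parameters vary arbitrarily with $p$, we work with subsequential limits.

### A.1 Finding the auxiliary optimization

The *margin* of $w$ is $\min_iy_ix_i^Tw$. Put $\alpha(w)=\langle w,\theta\rangle$, $\sigma(w)=\|w-\alpha(w)\theta\|$ and
$$L_t(w)=f(t,\alpha(w),\sigma(w))-\langle h,w\rangle.$$

Fix a sequence of norms $N$, and let $\hat t=1/\|\hat w\|$ and $\hat\vartheta=\pi\,GE_N$. The operator norm bound for the data matrix gives $\hat t\le1+\sqrt\delta+o_P(1)$.

Call $(t,\vartheta)$ a *limit point* if each of its neighborhoods contains $(\hat t,\hat\vartheta)$ with probability not tending to zero. By compactness, it suffices to prove our bounds at limit points, along subsequences on which the relevant $\mathbb ET(u_\theta)$ converges. We write $(\alpha,\sigma)=(\cos\vartheta,\sin\vartheta)$ and $f=f(t,\alpha,\sigma)$.

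**Lemma 1.** Let $\theta$ be deterministic, or uniform on the unit sphere of a subspace of dimension at least $p/2$. Let $(t,\vartheta)$ be a limit point. Along a subsequence there are deterministic $\tau_p$ and random $w\in\mathcal C_p=\{N\le\tau_p,\ \|\cdot\|\le2\}$ with
$$(\alpha(w),\sigma(w))\to(\alpha,\sigma),\qquad\langle h,w\rangle\to f,\qquad\min_{\mathcal C_p}L_t\to0.$$
In particular $f\le\sigma$, and hence $t\le t_2$.

*Proof.* Fix $\varepsilon>0$. The function $f$ is $k$-Lipschitz in $t$, with $k=\delta^{-1/2}$. Let $R(w)$ be the distance in $\mathbb R^2$ from $(\alpha(w),\sigma(w))$ to $(\alpha,\sigma)$. The minima of $L_t$ and $L_t+R$ over $\mathcal C_p$ are Lipschitz in $(h,\theta)$, so they concentrate [10].

The expectation $\mathbb E\min_{\mathcal C_p}L_t$ is continuous in $\tau_p$ and nonnegative at $\tau_p=0$. Choose $\tau_p$ to make it $-3k\varepsilon$. If that is impossible, choose $\tau_p$ so large that $\mathcal C_p$ is the whole ball.

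In the first case, Lemma 6 shows that with high probability $\mathcal C_p$ contains a vector of margin at least $t+2\varepsilon$. Then $N(\hat w)\le\tau_p/(t+2\varepsilon)$. So in both cases $\hat t\hat w\in\mathcal C_p$ whenever $\hat t\le t+\varepsilon$, outside an event of vanishing probability.

Along a subsequence, therefore, $\mathcal C_p\cap\{R\le\varepsilon\}$ contains a vector of margin at least $t-\varepsilon$ with probability bounded below. Lemma 6 and concentration give
$$-3k\varepsilon\le\mathbb E\min_{\mathcal C_p}L_t\le\mathbb E\min_{\mathcal C_p}(L_t+R)\le(k+2)\varepsilon+o(1).$$
Let $\varepsilon\to0$ along a diagonal subsequence, and let $w$ minimize $L_t+R$. ∎

### A.2 Optimality condition of the auxiliary optimization

For $\sigma>0$ and $r=(t-\alpha\xi-\sigma G)_+$, define
$$P=\mathbb P(r>0),\quad m=\mathbb Er,\quad Q=\mathbb Er\xi,\quad H=\delta\sigma^2-c,\quad J=\alpha(\delta-P)-Q,$$
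$$A=\frac Q{\delta f},\quad b=\frac P{\delta f},\quad\zeta=\frac{tm}{\delta f},\quad a=A+b\alpha,\quad D=1-bf=1-\frac P\delta.$$
Gaussian integration by parts gives $\mathbb ErG=-\sigma P$. Hence $\partial_\alpha f=-A$, $\partial_\sigma f=b\sigma$, and
$$tm=c+\alpha Q-\sigma^2P,\qquad\delta-P=tm+H+\alpha J,\qquad J=\delta(\alpha-af).\tag{2}$$
If $\alpha\le0$ then $r$ is non-decreasing in $\xi$. Chebyshev's association inequality therefore gives
$$\alpha\le0\ \Longrightarrow\ Q\ge m\,\mathbb E\xi>0.\tag{3}$$

At a limit point $H\ge0$. We denote by $t'\ge t$ the margin at which $H$ vanishes for the same angle $\vartheta$.

**Lemma 2.** In Lemma 1 suppose that $f>0$. Let $Y=a\theta+h$, let $\eta$ be the projection of $Y$ onto $\{N\le b\tau_p\}$, and let $U=Y-\eta$. Then $\|\eta-bw\|\to0$ and
$$\langle U,\theta\rangle\to A,\quad\langle U,h\rangle\to D,\quad\langle U,\eta\rangle\to b\zeta,\quad\|U\|^2\to S:=1+A^2+b^2\sigma^2-2bf.$$
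Moreover $a>0$, $\alpha\ge0$ and $Q\ge0$.

*Proof.* Since $\sigma\ge f>0$, $L_t$ has bounded second derivatives near $w$, and $\nabla L_t(w)=bw-Y+o_P(1)$. As $\|\eta\|\le\|Y\|$, for small fixed $x>0$ the point $w+x(\eta/b-w)$ lies in $\mathcal C_p$ with high probability. Near-optimality of $w$ and Taylor's formula give
$$\langle Y-bw,\eta-bw\rangle\le O(x)+o_P(1).$$
By the projection inequality the left side is at least $\|\eta-bw\|^2$. This proves the first claim. The four limits follow from Lemma 1 and (2).

Write $\operatorname{Proj}$ for the projection. It is odd and 1-Lipschitz, so $\langle\operatorname{Proj}h,\theta\rangle\to0$. Both $\operatorname{Proj}$ and $I-\operatorname{Proj}$ are monotone maps. Comparing $Y$ with $h$ shows that $b\alpha$ and $A$ lie between $0$ and $a$. By (3), this is impossible if $a\le0$. ∎

## B Proof of Theorem 2

**Lemma 3.** For large $p$, $K$ is a symmetric convex body. Moreover:

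1. $\sup_{u\in K}\|u\|\le1+o(1)$.
2. For each $s$, $\operatorname{dist}(u\cos s+h\sin s,K)\to0$ uniformly over $u\in K$.
3. $\psi_T(u_\theta)\le1-\frac12(\mathbb ET(u_\theta))^2+o_P(1)$.

*Proof.* With high probability $h/\|h\|\in\mathcal A$, so $\mathbb E\varphi(h)\to0$. Put $\varphi^*=\max_sO_s\varphi$ and $l=\mathbb E\varphi(h)+p^{-1/8}$. The function $\varphi^*$ is even, convex and 1-Lipschitz, and $\varphi^*(0)\le l-p^{-1/8}$. So $0$ is interior to $K$. Since $\varphi\le\varphi^*$, the set $K$ lies within $o(1)$ of $\operatorname{conv}\mathcal A$. This proves part 1.

For $v\in\mathcal A$ we have $\|u_\theta-v\|\ge T(u_\theta)-o(1)$ and $2\langle u_\theta,v\rangle\le\|u_\theta\|^2+1-\|u_\theta-v\|^2$. Concentration of $T(u_\theta)$ gives part 3.

For part 2, let $u'=u\cos s+h\sin s$. For every $s'$, the variable $O_{s'}\varphi(u')$ has variance at most $1/p$. Its mean is $O_{s''}\varphi(u)\le l$, where $\cos s''=\cos s\cos s'$. It is also $(\|u'\|+1)$-Lipschitz in $s'$. A grid of $\lceil p^{1/4}\rceil$ values of $s'$ therefore shows that $x=(\varphi^*(u')-l)_+$ has $\mathbb Ex=O(p^{-1/4})$. By convexity, $u'/(1+xp^{1/8})\in K$, and $xp^{1/8}\to0$. ∎

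Let $\Delta=\lim\mathbb ET(u_\theta)\le\sqrt2$, and let $(t,\vartheta)$ be a limit point for $\psi=\psi_T$. We must show that $\Delta^2\le C(\vartheta_2-\vartheta)$. We may assume $\vartheta\ge\vartheta_2/2$. Then $f\ge f(0,\alpha,\sigma)\ge c_0$ by compactness, so Lemma 2 applies. Pass to a subsequence with $\tau_p\to\tau\in[0,\infty]$.

**Step 1: the level $\tau$.** Lemma 3(2) with $s=\pi/2$ gives $\langle h,w\rangle\le\psi(w)+o_P(1)$, so $f\le\tau$.

For $t/t_2<x<2$ we have $L_t(xu_\theta)\to x\,(f(t/x,\alpha_2,\sigma_2)-\sigma_2)<0$. Thus $xu_\theta\notin\mathcal C_p$, and so $\tau_p<x\psi(u_\theta)$, with high probability. By Lemma 3(3),
$$f\le\tau\le\frac t{t_2}\Big(1-\frac{\Delta^2}2\Big).\tag{4}$$
In particular $t\ge c_0$ and $\tau\le1$.

**Step 2: adding noise.** The vector $U$ is normal to $\{\psi\le b\tau_p\}$ at $\eta$. Hence $U=\lambda_pu$ with $u\in K$ and $\langle U,\eta\rangle=\lambda_pb\tau_p$. It follows that $\lambda_p\to\lambda:=\zeta/\tau>0$. Lemma 3(1) gives $S\le\lambda^2$.

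Let $d$ be the distance to $\{\psi\le b\tau_p\}$. For all $y\in\mathbb R^p$ and $u'\in K$,
$$\tfrac12d(y)^2\ge\lambda\langle u',y\rangle-\lambda b\tau_p-\tfrac12\lambda^2\|u'\|^2.$$
Take $y=Y+xh'$, and let $u'$ be the point of $K$ nearest to $u\cos s+h'\sin s$. By Lemma 3(2), the right side converges to
$$(S+b\zeta)\cos s+\lambda x\sin s-b\zeta-\tfrac12(S\cos^2s+\lambda^2\sin^2s).$$
For small $x>0$, the choice $s=\lambda x/(b\zeta+\lambda^2)$ gives
$$d(Y+xh')^2\ge S+\frac{\lambda^2x^2}{b\zeta+\lambda^2}-O(x^4)-o_P(1).$$

On the other hand, $Y+xh'$ has the same law as $Y+x'h$, where $x'=\sqrt{1+x^2}-1$, and
$$d(Y+x'h)^2\le\|U+x'h\|^2=S+Dx^2+O(x^4)+o_P(1).$$
Letting $x\to0$ yields $D\ge\lambda^2/(b\zeta+\lambda^2)$. Since $1-D=bf$, this says
$$D\zeta\ge\lambda^2f.\tag{5}$$

By (2), $\delta^2f\,(D\zeta-Sf)=QJ-PH$. Inserting $\lambda^2\ge S$ into (5), and separately $\lambda=\zeta/\tau$, we obtain
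$$QJ\ge PH,\qquad\tau^2\ge\frac{tm}{\delta-P}=\frac{tm}{tm+H+\alpha J}.\tag{6}$$

**Step 3: comparison with the max-margin classifier.** Let $J'$ be the value of $J$ at $(t',\vartheta)$, and let $q=\frac12+\frac1\pi<1$.

If $Q>0$, then $J\ge0$ by (6), and Lemma 5(2) gives $Q(J-J')\le qPH\le qQJ$. If $Q=0$, then (6) forces $H=0$, so $J'=J=\alpha\delta D\ge0$. In both cases
$$J'\ge(1-q)J\ge0.$$
Lemma 4 now gives $\vartheta\le\vartheta_2$.

On the rectangle $[0,t_2]\times[\vartheta_2/2,\vartheta_2]$, the functions $H$ and $J$ are smooth, $P$ and $m$ are bounded below, and $\partial_tH=-2m$. Both $H$ and $J$ vanish at $(t_2,\vartheta_2)$. Hence $|t'-t_2|\le C(\vartheta_2-\vartheta)$, and then $J'\le C(\vartheta_2-\vartheta)$. Also $H\le CJ$ by (6). Combining these with (4) and (6),
$$\frac{\Delta^2}2\le1-\tau^2\le\frac{H+\alpha J}{tm}\le CJ\le C(\vartheta_2-\vartheta).\qquad∎$$

## C Proof of Theorem 3

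Each $O_sd_\tau(h)$ has mean $\mathbb Ed_\tau(h)$ and variance at most $1/p$. It is monotone in $\tau$ and $(\|h\|+1)$-Lipschitz in $s$. Choose $k+1$ levels $\tau\in[0,\infty]$ between which the mean changes by at most $1/k$, and $k+1$ equally spaced values of $s$. Then $\mathbb ET_N(h)\le O(1/k)+(k+1)^2/\sqrt p$, which tends to zero for $k=\lceil p^{1/6}\rceil$.

Let $\Delta=\lim\mathbb ET_N(u_\theta)$, and let $(t,\vartheta)$ be a limit point with $\varepsilon=\vartheta_2-\vartheta>0$. We show that $\Delta\ge c_0\varepsilon^2$. By Jensen's inequality and concentration, for deterministic levels $\tau$ and every $x\in[\vartheta_2,\pi/2]$,
$$\big|d_\tau(\theta\cos x+h\sin x)-\mathbb Ed_\tau(h)\big|\le\Delta+o_P(1).\tag{7}$$
Let $f_0>0$ be a small constant, fixed in the first case below.

**Case 1: $f<f_0$.** On $[0,t_2]\times[0,\vartheta_2]$, $f$ can vanish only at $t=\sigma=0$, and only if $\xi\ge0$ almost surely. Given a small $x>0$, we may thus choose $f_0$ so that in this case $\xi$ is half-normal and $t+\sigma\le x$. Integrating over $\xi$ gives $f(t,\tilde\alpha,\tilde\sigma)\le C(t+\tilde\sigma)^{3/2}$ whenever $\tilde\alpha\ge1/2$.

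For $w'\in\mathcal C_p$, the point $(1-x)w+xw'$ lies in $\mathcal C_p$ and within $6x+o_P(1)$ of $\theta$. As $L_t\ge-o_P(1)$ there and $\langle h,w\rangle\to f\ge0$, we get $\max_{w'\in\mathcal C_p}\langle h,w'\rangle\le C\sqrt x+o_P(1)$. Consequently
$$d_{\tau_p}(h)^2\ge1-C\sqrt x-o_P(1),\qquad d_{\tau_p}(u_\theta)\le\|u_\theta-\alpha_2w\|\le\sigma_2+2x+o_P(1).$$
For small enough $x$, (7) gives $\Delta\ge(1-\sigma_2)/2$, which suffices.

**Case 2: $f\ge f_0$.** By compactness, $a\le C$ and $b\ge c_0$. Put $u=u_\theta$ and $v=\sigma_2\theta-\alpha_2h$. Then $\langle u,v\rangle\to0$ and $Y=\gamma(u+xv)$, where $\gamma=a\alpha_2+\sigma_2\in[\sigma_2,C]$ and $x=(a\sigma_2-\alpha_2)/\gamma$. By Lemma 2,
$$\langle\eta,v\rangle\to b(\alpha\sigma_2-f\alpha_2)\ge b\sin\varepsilon,\qquad-\langle U,v\rangle\to D\alpha_2-A\sigma_2\ge c_0\varepsilon.$$
For the last inequality, raise $t$ to $t'$. This does not increase $D$, and by Lemma 5(1) it does not decrease $A$. Then apply Lemma 4.

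Let $\operatorname{Proj}$ and $d$ be the projection onto, and the distance to, $\{N\le b\tau_p/\gamma\}$. Thus $\operatorname{Proj}(u+xv)=\eta/\gamma$.

- If $x\le0$, monotonicity of $\operatorname{Proj}$ gives $\langle\operatorname{Proj}u,v\rangle\ge\langle\eta,v\rangle/\gamma$.
- If $x>0$, monotonicity of $I-\operatorname{Proj}$ gives $\langle u-\operatorname{Proj}u,v\rangle\le\langle U,v\rangle/\gamma$.

In either case $\langle\operatorname{Proj}u,v\rangle\ge k-o_P(1)$ with $k=c_0\varepsilon$. We may assume $k\le\min(1,\pi/2-\vartheta_2)$.

Let $u'=u\cos k-v\sin k=\theta\cos(\vartheta_2+k)+h\sin(\vartheta_2+k)$. The convex function $d^2/2$ has gradient $u-\operatorname{Proj}u$ at $u$, so
$$\tfrac12d(u')^2-\tfrac12d(u)^2\ge k\sin k-\tfrac12k^2-o_P(1)\ge\tfrac13k^2-o_P(1).$$
Both distances are at most $1+o_P(1)$. By (7), $2\Delta\ge k^2/3$. ∎

These proofs also recover the limit $e_2$ for all our links. The Euclidean unit ball satisfies Lemma 3 with $T=0$, which gives the upper bound. For the Euclidean norm, $T_N(u)$ depends only on $\|u\|$, so $\mathbb ET_N(u_\theta)\to0$, which gives the lower bound.

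## D Proof of Theorem 4

For the logistic link, $f>0$ at every limit point. The density of $\xi$ is $2\rho(\kappa x)$ times the Gaussian density. With $\ell(x)=\kappa(1-\rho(\kappa x))$, integration by parts gives
$$Q+\alpha P=\mathbb E[r\,\ell(\xi)],\qquad J=\alpha\delta-\mathbb E[r\,\ell(\xi)].\tag{8}$$
Here $0<\ell\le\kappa$, and by symmetry $\mathbb E\ell(\xi)^2=\kappa^2\,\mathbb E[\rho(\kappa G)(1-\rho(\kappa G))]\le\kappa^2/4$.

Let $\psi$ be safe. Starting from any subsequence, we pass to further subsequences in the first two steps.

**Step 1: a consequence of safety.** Let $\theta$ be uniform on the whole sphere, and take a limit point. Safety gives $\vartheta\le\vartheta_2$. Up to $o_P(1)$, the vectors $Y$ and $\theta-ah$ are independent Gaussians. Hence $\langle\eta,\theta-ah\rangle\to0$, and $J=0$ by (2).

By (8), $J$ is strictly decreasing in $t$. If $H>0$, then $J<0$ at $t'$, and Lemma 4 gives $\vartheta>\vartheta_2$. So $H=0$, and Lemma 4 gives $(t,\vartheta)=(t_2,\vartheta_2)$. Then $\|w-u_\theta\|\to0$, so $\eta=(1-D)Y+o_P(1)$, where $0<D<1$ by (2).

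After rescaling $\psi$, a standard Gaussian vector $g$ therefore projects onto $\{\psi\le1-D\}$ at $(1-D)g+o_P(1)$. Together with the projection inequality, this gives, for every fixed $R$,
$$\operatorname{dist}(g,\{\psi\le1\})\to0,\qquad\sup_{\psi(w')\le1,\ \|w'\|\le R}\langle g,w'\rangle\le1+o_P(1).\tag{9}$$

**Step 2: the half-supported prior.** Now take a limit point for the prior in the theorem, and let $\beta=\sqrt{1+2a^2}$. There is a standard Gaussian $g=(g_1,g_2)$ such that, with $\bar g=(g_1,-g_2)$ and up to $o_P(1)$,
$$Y=\frac{\beta+1}2g+\frac{\beta-1}2\bar g,\qquad\theta=\frac a\beta(g+\bar g)+g',$$
where $g'$ is a centered Gaussian vector independent of $g$.

Write $\eta=xg+z$ with $x=\langle g,\eta\rangle$. Then $|x|\le b+o_P(1)$ and $\langle z,g\rangle\to0$. Since $R$ is arbitrary, the second part of (9) gives $|x|\le b\tau_p+o_P(1)$. By the first part, $xg$ is within $o_P(1)$ of $\{\psi\le b\tau_p\}$. The projection inequality $\langle Y-\eta,xg-\eta\rangle\le o_P(1)$ now yields
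$$\|z\|\le\frac{\beta-1}2+o_P(1)\le\frac{a^2}2+o_P(1).$$
Consequently $b\alpha=\lim\langle\eta,\theta\rangle\le a(b+a^2/2)$.

By (8), $a=\mathbb E[r\ell(\xi)]/\sqrt{\delta c}$. Cauchy–Schwarz gives $a^2\le\kappa^2\min(1/4,P)/\delta$. Since $f\le1$, we have $b\ge P/\delta$. Therefore
$$\alpha\le\frac\kappa{2\sqrt\delta}\Big(1+\frac{\kappa^2}2\Big).\tag{10}$$

**Step 3: the competitor.** Give the last $p/2$ coordinates a Euclidean weight that grows fast enough with $p$. The GMM then agrees, up to a vanishing angle, with the max-margin classifier on the first $p/2$ coordinates. Its limiting correlation with $\theta$ is $\alpha_2(\delta/2)$.

At the max-margin point, $\alpha_2\delta=\mathbb E[r\ell(\xi)]$, $\mathbb Er^2=\delta\sigma_2^2$ and $\mathbb E(r-t_2)^2\le1$. As $\delta\to\infty$ it follows that $\alpha_2\to0$, that $r/\sqrt\delta\to1$ in $L^2$, and that
$$\alpha_2\sqrt\delta\to\mu:=\mathbb E\ell(\xi)=\tfrac\kappa2(1+O(\kappa^2)).$$
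A correlation $\alpha$ corresponds to the gain $(\arcsin\alpha-\arcsin\alpha_2)/\pi$. So the competitor has a gain $\Gamma>0$ for large $\delta$. The gain allowed by (10), divided by $\Gamma$, tends as $\delta\to\infty$ to
$$\frac{\frac\kappa2(1+\kappa^2/2)-\mu}{(\sqrt2-1)\mu}=O(\kappa^2).$$
Choose $\kappa$ small and then $\delta$ large. ∎

## E Mathematical Tools

### E.1 Two scalar lemmas

**Lemma 4.** We have $0<\vartheta_2<\pi/2$, and $H=J=0$ at $(t_2,\vartheta_2)$. Suppose that $t\ge0$, $\sigma>0$ and $H=0$, and put $\varepsilon=\vartheta_2-\vartheta$. Then $t\le t_2$, and $J$ has the sign of $\varepsilon$. If also $\varepsilon>0$ and $\sigma\ge f_0$, then $D\alpha_2-A\sigma_2\ge c_0\varepsilon$, where $c_0$ may depend on $f_0$.

*Proof.* At such a point put $e=(\alpha,\sigma)$, $\nu=(A,D)$, $\gamma=m/(\delta\sigma)$ and $\bar r=r/\sqrt c$. For a second such point, marked by tildes,
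$$\nu\cdot\tilde e-\gamma\tilde t=\tilde\sigma-\frac{\mathbb E[r(\tilde t-\tilde\alpha\xi-\tilde\sigma G)]}{\delta\sigma}\ge\frac{\tilde\sigma}2\,\mathbb E(\bar r-\tilde{\bar r})^2,\tag{11}$$
and the left side is zero when the points coincide.

From now on let the tilde mark the max-margin point. It has $H=0$ and $\sigma_2=f>0$. There $\tilde\nu$ is the gradient of the constraint $\sigma-f(1,\alpha,\sigma)\ge0$, and $\tilde\nu\cdot\tilde e=\tilde\gamma t_2>0$. The Lagrange condition gives $\tilde\nu=\tilde\gamma t_2\tilde e$. Thus $J=0$ there, and $Q$ has the sign of $\alpha_2$. By (3), $\alpha_2>0$.

Applying (11) with the two points exchanged gives $t\le t_2\cos\varepsilon$. Let $\chi$ be the right side of (11). From $\nu\cdot e=\gamma t$, $\nu\cdot\tilde e\ge\gamma t_2+\chi$ and $J/\delta=D\alpha-A\sigma$, we get
$$\frac J\delta\sin\varepsilon=\nu\cdot\tilde e-\gamma t\cos\varepsilon\ge\chi,$$
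$$(D\alpha_2-A\sigma_2)\sin\varepsilon=(\nu\cdot\tilde e)\cos\varepsilon-\gamma t\ge\chi\cos\varepsilon.$$
For $\varepsilon>0$ we have $\cos\varepsilon\ge\alpha_2$. For $\varepsilon=0$ we have $t=t_2$, since $H$ is strictly decreasing in $t$. It remains to show that $\chi\ge c_0\sin^2\varepsilon$ when $\sigma\ge f_0$.

Write $\bar r=l_+$ and $\tilde{\bar r}=\tilde l_+$, where $l,\tilde l$ are affine in $(\xi,G)$ with bounded coefficients. On the event $\{|\xi|,|G|\le t_2/4\}$, the function $\tilde l$ is bounded below and $|l-\tilde l|$ is bounded above. So $|l_+-\tilde l_+|\ge c_0|l-\tilde l|$ there. The functions $1,\xi,G$ are linearly independent on this event, and the coefficient vectors of $l$ and $\tilde l$ are at least $c_0|\sin\varepsilon|$ apart. ∎

**Lemma 5.** Fix $\alpha\ge0$ and $\sigma>0$. Let $0\le t\le t'$ and $Q(t)\ge0$. Then:

1. $A(t)\le A(t')$.
2. $Q(t)\,(J(t)-J(t'))\le(\frac12+\frac1\pi)\,P(t)\,(c(t')-c(t))$.

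*Proof.* Dots denote derivatives in $t$. We have $\dot c=2m$, $\dot m=P$ and $\dot Q=\mathbb E[\xi;r>0]$. Let $\Phi$ be the Gaussian distribution function. We use that convolutions, and integrals from $-\infty$, of log-concave functions are log-concave [11].

*Part 1.* Log-concavity of $\int_{-\infty}^x\Phi$ shows that $\mathbb E[r\mid\xi]/\mathbb P(r>0\mid\xi)$ is non-increasing in $\xi$. Chebyshev's association inequality gives $Q/m\le\dot Q/P$, so $Q/m$ is non-decreasing in $t$. So is $m/\sqrt c$, because $m^2\le Pc$. Finally, $A=(Q/m)\cdot m/\sqrt{\delta c}$.

*Part 2.* Put
$$B(s)=-\dot J(s)=\mathbb E\Big[\frac\alpha\sigma\Phi'\Big(\frac{s-\alpha\xi}\sigma\Big)+\xi\,\Phi\Big(\frac{s-\alpha\xi}\sigma\Big)\Big].$$
It suffices to prove, and then integrate over $s\in[t,t']$,
$$Q(t)B(s)\le(1+2/\pi)\,P(t)\,m(s).\tag{12}$$
Replacing $\xi$ by $|\xi|$ does not decrease $Q(t)$ or $B(s)$, makes $B(s)$ nonnegative, and does not increase $P(t)$ or $m(s)$. So we may assume that $\xi$ is half-normal.

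Then $\dot P$ is the log-concave density of $\alpha\xi+\sigma G$, and $P$, $m$, $c$ are log-concave. Hence $\dot P/P$ and $P/m$ are non-increasing, and $\dot P/P\le P/m\le2m/c$. This gives
$$\frac{\dot P(s)}{m(s)}\le\frac{2P(t)}{c(t)},\qquad\frac{P(s)}{m(s)}\le\frac{P(t)}{m(t)}.\tag{13}$$

For $y>0$, the function $x\mapsto(y-x)(y-3x)$ integrates to zero on $[0,y]$, and is positive before it is negative. For $\alpha>0$ the density of $\alpha\xi$ is non-increasing on $[0,\infty)$. Taking $y=t-\sigma G$ and $x=\alpha\xi$ shows that $2\alpha Q\le c$, which is trivial for $\alpha=0$. By (13),
$$Q(t)\,\alpha\dot P(s)\le P(t)m(s).$$

By association, $Q(t)\le\sqrt{2/\pi}\,m(t)$ and $\dot Q(s)\le\sqrt{2/\pi}\,P(s)$. By (13) again,
$$Q(t)\dot Q(s)\le\tfrac2\pi P(t)m(s).$$
Since $B=\alpha\dot P+\dot Q$, adding the last two displays proves (12). ∎

### E.2 Convex Gaussian min-max theorem

We use the following result [16, Theorem 3]. Let $\mathbf G,g,h$ have i.i.d. standard normal entries, let $F$ be continuous, and let $w,\lambda$ range over compact sets. With $\|\cdot\|_2$ the unnormalized norm, define
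$$V=\min_w\max_\lambda\ \lambda^T\mathbf Gw+F(w,\lambda),\qquad V'=\min_w\max_\lambda\ \|w\|_2\,g^T\lambda+\|\lambda\|_2\,h^Tw+F(w,\lambda).$$
Then $\mathbb P(V<x)\le2\mathbb P(V'\le x)$. If the sets are convex and $F$ is convex-concave, then also $\mathbb P(V>x)\le2\mathbb P(V'\ge x)$.

**Lemma 6.** Fix $t\in\mathbb R$ and $\varepsilon>0$. Let $\mathcal C\subset\{\|w\|\le2\}$ be compact, and let $E$ be the event that $\mathcal C$ contains a vector of margin at least $t$. Uniformly in $\mathcal C$ and $\theta$,
$$\mathbb P(E)\le2\mathbb P\big(\min_{\mathcal C}L_t\le\varepsilon\big)+o(1).$$
If $\mathcal C$ is convex, then also $\mathbb P(E^c)\le2\mathbb P(\min_{\mathcal C}L_t\ge-\varepsilon)+o(1)$.

*Proof.* Let $w^\perp=w-\alpha(w)\theta$. We can write $y_ix_i^Tw=\alpha(w)\xi_i+p^{-1/2}(\mathbf Gw^\perp)_i$, with $\mathbf G$ independent of $\boldsymbol\xi=(\xi_i)$. Thus $E=\{V=0\}$, where
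$$V=\min_{w\in\mathcal C}\ \max_{\lambda\ge0,\ \|\lambda\|_2\le1}\ p^{-1/2}\lambda^T\big(t\mathbf 1-\alpha(w)\boldsymbol\xi-p^{-1/2}\mathbf Gw^\perp\big).$$
Apply the CGMT conditionally on $\boldsymbol\xi$. (To match its form exactly, use the invertible change of variable $w\mapsto w^\perp+\iota\alpha(w)\theta$ and let $\iota\to0$.)

With $z=t\mathbf 1-\alpha(w)\boldsymbol\xi-\sigma(w)g$, the auxiliary objective is $p^{-1/2}\lambda^Tz-\|\lambda\|_2\langle h,w^\perp\rangle$. Its maximum over $\lambda$ is at most
$$\big(p^{-1/2}\|z_+\|_2-\langle h,w^\perp\rangle\big)_+,$$
with equality if $z_+\ne0$. If $z_+=0$, taking $\lambda$ to be zero or the first coordinate vector shows equality up to $O_P(p^{-1/2})$, uniformly in $w$.

By the law of large numbers and equicontinuity in $(\alpha,\sigma)$, the quantity in parentheses is $L_t(w)+o_P(1)$ uniformly over $\|w\|\le2$. Hence $V'=(\min_{\mathcal C}L_t)_++o_P(1)$. Moreover $V'=0$ whenever $\min_{\mathcal C}L_t<-\varepsilon$, outside an event of vanishing probability. The first claim follows by taking $x=\varepsilon/2$, and the second by letting $x\downarrow0$. ∎
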